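# WAVE-NETS WITH A SINGLE WAVELET: THE STANDARD TENSOR MEXICAN HAT SYSTEM SPANS $C_0(\mathbb R^k)$ EXACTLY WHEN $k\le4$

Claude

*Autonomous unpublished manuscript*

A Wave-Net with $k$ inputs has $2^k-1$ tensor-product wavelets at each scale and position. Koulouris, Bakshi, and Stephanopoulos suggested keeping just one, the product $\psi(x_1)\cdots\psi(x_k)$. We determine how far this reduction can go for the Mexican hat. The dilations are dyadic and common to all inputs, the translations are integers, and the error is measured on all of $\mathbb R^k$. For the standard hat $(1-x^2)e^{-x^2/2}$, the reduced networks are dense in $C_0(\mathbb R^k)$ if and only if $k\le4$. The same holds in $L^p(\mathbb R^k)$ for every $1<p<\infty$. For a hat of width $w\ge1$, we locate the transition within an interval of length $3/4$ around $\pi^2w^2/(3\ln2)$. The proofs also show that the best uniform approximation order attainable for all Schwartz functions on the line, using standard Gaussians on successive dyadic grids, lies between 9.39 and 10.

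## I. Introduction

The Wave-Net (Bakshi and Stephanopoulos, 1993) learns a function by inserting wavelets at finer and finer scales. Koulouris *et al.* (1995) analyzed it under the $L^\infty$ error. Their convergence theorem assumes that a network of the required accuracy exists, and they justify this assumption by the universal approximation property of wavelets.

With many inputs, each insertion involves a choice among $2^k-1$ wavelets. In their Section III.B.2, Koulouris *et al.* propose, as one remedy, retaining only the symmetrical product. For orthonormal wavelets this destroys universal approximation as soon as $k=2$, because the discarded functions are orthogonal to the retained ones. Their experiments, however, use the Mexican hat. Its different scales overlap heavily, so finer scales might make up for the discarded wavelets.

For one input the question is classical. The Mexican hat system is a frame for $L^2(\mathbb R)$ (Daubechies, 1992). Meyer (1992, p. 137) asked whether it spans $L^p(\mathbb R)$ for $1<p<\infty$, and Bui and Laugesen (2011a, 2011b, 2013) proved that it does. Frame conditions for multivariate wavelet networks were given by Kugarajah and Zhang (1995). Such conditions cannot decide our question, since the reduced system is not a frame for any $k\ge2$.

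We show that the system nevertheless spans in dimensions two, three, and four, and that it fails in every higher dimension. Section II formulates the problem and Section III states the results. Section IV draws consequences for network design, and Section V lists what remains open. The proofs are collected in Section VI.

## II. Formulation of the Spanning Problem

### A. Mathematical Description

Fix a width $w\ge1$. We take the Mexican hat pair to be constant multiples of
$$e^{-x^2/(2w^2)}\qquad\text{and}\qquad(1-x^2/w^2)\,e^{-x^2/(2w^2)},$$
the standard pair being $w=1$. With $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$, the multiples are chosen so that
$$\hat\phi(\xi)=e^{-a\xi^2},\qquad\hat\psi(\xi)=\xi^2e^{-a\xi^2},\qquad a=2\pi^2w^2.\tag{1}$$
Put $\Phi(\mathbf x)=\prod_{r=1}^k\phi(x_r)$ and $\Psi(\mathbf x)=\prod_{r=1}^k\psi(x_r)$. With $\mathbf n$ ranging over $\mathbb Z^k$, we consider three systems:

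(a) $\mathcal W_+=\{\Psi(2^j\mathbf x-\mathbf n):j\ge0\}$, the wavelets from the initial scale on.

(b) $\mathcal W=\mathcal W_+\cup\{\Phi(\mathbf x-\mathbf n)\}$, the units of the reduced Wave-Net.

(c) $\mathcal W_{\mathbb Z}=\{\Psi(2^j\mathbf x-\mathbf n):j\in\mathbb Z\}$, the tensor version of Meyer's system.

A system *spans* a space if its finite linear combinations are dense there. The space $C_0(\mathbb R^k)$ consists of the continuous functions vanishing at infinity, with the $L^\infty$ norm. The answer is governed by the number
$$k_*=\frac{\pi^2w^2}{3\ln2}\approx4.7463\,w^2,\qquad\text{for which}\qquad4^{k_*}=e^{a/3}.\tag{2}$$

### B. The Frame Approach and Its Limits

Spanning is usually proved by bounding the wavelet coefficients of every function from below. Here $\hat\Psi$ vanishes on the coordinate hyperplanes. For $k\ge2$, a function that oscillates rapidly in one input and slowly in the others therefore has arbitrarily small coefficients in total (Step 4 of Appendix 3), and no lower frame bound exists.

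Small coefficients do not by themselves prevent approximation, because a network may use large weights that nearly cancel. To disprove spanning, one needs a nonzero function whose coefficients all vanish exactly.

## III. Solution to the Spanning Problem

### A. Few Inputs

**Theorem 1.** *Let $w\ge1$ and $k\le k_*-\frac12$. Then $\mathcal W_+$ spans $C_0(\mathbb R^k)$ and $L^p(\mathbb R^k)$ for every $1<p<\infty$. Hence so do $\mathcal W$ and $\mathcal W_{\mathbb Z}$.*

Appendix 1 contains the proof. Each frequency is fitted at a suitable scale, the resulting aliases are fitted at finer scales, and so on. This iteration follows the approximate-dual method of Bui and Laugesen. The additional ingredient is a weight, adapted to the Gaussian, under which the iteration contracts almost up to the critical dimension.

The value of $k_*$ has an informal explanation. Fitting the frequency $2^j/3$ with Gaussians at scale $j$ creates an alias one octave higher, at $-2^{j+1}/3$, of relative size $e^{-a/3}$. Passing from $\Phi$ to $\Psi$ costs $2k$ derivatives, or a factor $4^k$ per octave. The two effects balance at $k=k_*$.

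### B. Many Inputs

**Theorem 2.** *Let $w\ge1$ and $k\ge k_*+\frac14$. Then neither $\mathcal W$ nor $\mathcal W_{\mathbb Z}$ spans $C_0(\mathbb R^k)$ or any $L^p(\mathbb R^k)$, $1<p<\infty$.*

*More precisely, fix either system, let $1\le q<\infty$, and let $f\in L^q(\mathbb R^k)$. There are functions $\mu_\nu\in L^q(\mathbb R^k)$, orthogonal to every member of the system, such that*
$$\|\mu_\nu-f\cos(2\pi\nu x_1)\|_q\to0\qquad\text{as }\nu\to\infty.\tag{3}$$

The proof occupies Appendices 2 and 3. We construct functions of one variable that are exactly orthogonal to $n$ consecutive scales and whose size grows almost as slowly as $e^{an/3}$. One input uses such a function to eliminate $n$ scales. The vanishing moments in the other inputs then make the remaining scales a small perturbation.

### C. Error Bounds for the Gaussian Ladder

Koulouris *et al.* quote an error bound $C2^{-jp}$ for multiresolution approximation (their Eq. 12). The Gaussian does not generate a multiresolution analysis, and its error at a single scale saturates (Maz'ya and Schmidt, 2007). One can instead accumulate scales:
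$$G_J=\operatorname{span}\{\phi(2^jx-m):0\le j<J,\ m\in\mathbb Z\}.$$
Levesley and Hubbert (2017) studied a periodic quasi-interpolation scheme of this type with $w=1$. Their estimate has one term decaying like $0.9^J$ and a minute term that grows with $J$. Our two constructions bound the best possible rate on the line from both sides.

**Theorem 3.** *Let $w\ge1$, and measure distances in $L^\infty(\mathbb R)$.*

*(i) Every Schwartz function $f$ satisfies $\operatorname{dist}(f,G_J)\le C_f\,2^{-(2k_*-1/10)J}$.*

*(ii) Some band-limited Schwartz function $f$ satisfies $\operatorname{dist}(f,G_J)\ge c\,2^{-(2k_*+1/2)J}$ for all $J\ge1$, with $c>0$.*

For $w=1$ the two exponents are $9.39\ldots$ and $9.99\ldots$. The two parts are proved at the ends of Appendices 1 and 2.

## IV. Applications of the Spanning Theorems

### A. Example 1

For the standard hat, $k_*-\frac12=4.246\ldots$ and $k_*+\frac14=4.996\ldots$, so every dimension is decided.

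**Corollary.** *For $w=1$, each of $\mathcal W_+$, $\mathcal W$, and $\mathcal W_{\mathbb Z}$ spans $C_0(\mathbb R^k)$, or $L^p(\mathbb R^k)$ with $1<p<\infty$, if and only if $k\le4$.*

The failure is severe. Let $k\ge5$ and let $f\in L^2$ be nonzero. By Eq. (3), the best relative $L^2$ error in approximating $f\cos(2\pi\nu x_1)$ tends to 1, however many units and scales are used.

### B. Example 2

Suppose accuracy is required only on the cube $X=[0,1]^k$. If the network may be arbitrarily large outside $X$, there is no obstruction: the translates of $\Phi$ already span $C(X)$, by the Stone–Weierstrass theorem.

The dichotomy returns if the network must obey a bound $B$ on all of $\mathbb R^k$. Take the targets $\cos(2\pi\nu x_1)$ with integer $\nu$. Under Theorem 1, each is fitted on $X$ within any $\varepsilon>0$ by a network with $B=1+\varepsilon$.

Under Theorem 2, apply Eq. (3) with $q=1$ and $f$ the indicator of $X$. A network $g$ from $\mathcal W$ with $|g|\le B$ and error at most $\varepsilon$ on $X$ must satisfy
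$$0=\int\mu_\nu g\ \ge\ \frac12-\frac{2\varepsilon}\pi-B\cdot o(1).$$
For any fixed $B$ and $\varepsilon<\pi/4$, this is impossible once $\nu$ is large.

### C. Example 3

Using width $w$ is equivalent to placing standard hats on a lattice of step $1/w$. Among steps at most 1, Theorems 1 and 2 put the critical step for spanning at
$$\left(\frac{\pi}{\sqrt{3\ln2}}+o(1)\right)k^{-1/2}\qquad(k\to\infty).$$
For $k\ge20$, spanning requires $w>2$. The number of positions is then multiplied by more than $2^k$, which exceeds the factor saved by discarding wavelets.

## V. Conclusions

On the whole space, one standard Mexican hat wavelet per position gives universal approximation for up to four inputs and no more. A finer lattice raises this limit in proportion to the inverse square of the step.

For a general width $w\ge1$, at most one integer dimension lies between the two theorems and remains undecided. We have not treated widths below 1 or determined the exact exponent in Theorem 3. Theorem 2 concerns the reduced network only, and makes no claim about networks that keep all $2^k-1$ wavelets.

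## VI. Appendices

Constants $C,c>0$ may depend on $w$, $k$, and $q$, and on $f$ once a target is fixed. We allow complex coefficients, since real parts can be taken at the end.

### A. Appendix 1

Assume $k\le k_*-\frac12$. Let $\tau=1/2$. When $k=1$, we also allow $\tau=2^{-1/10}$. Define a weight on $r>0$ by
$$W(r)=e^{4ar/3}\quad(\tfrac14<r\le\tfrac12),\qquad W(2r)=\tau e^{a/3}W(r).$$
It is comparable to $r^s$, where $s=2k_*+\log_2\tau\ge2k$.

**Lemma 1.** *There is $\rho_0\in(\frac18,\frac14)$ such that, for $t\in\mathbb R^k$ with Euclidean norm $\rho_0\le|t|<\frac12$,*
$$\sum_{\ell\in\mathbb Z^k\setminus\{0\}}W(|t+\ell|)\,e^{-a|t+\ell|^2}\le0.98\,W(|t|)\,e^{-a|t|^2}.$$

*Proof.* On $(2^{n-2},2^{n-1}]$ we have $W(r)=\tau^n\exp\{a(n+4r2^{-n})/3\}$. These exponents join into a continuous concave function, which lies below the line given by $n=1$. Thus, for $r>\frac12$,
$$W(r)e^{-ar^2}\le\tau\exp\{a(\tfrac49-(r-\tfrac13)^2)\}.$$
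Write $\rho=|t|$. The left side of the lemma is at most $\tau\,\Sigma(t)\,e^{4a\rho/3-a\rho^2}$, where
$$\Sigma(t)=\sum_{\ell\ne0}e^{-aD_\ell},\qquad D_\ell=(|t+\ell|-\tfrac13)^2-(\tfrac23-\rho)^2.$$
Let $\frac14\le\rho\le\frac12$. By symmetry, assume $t_1\ge\dots\ge t_k\ge0$. There are four kinds of terms.

(a) For $\ell=-e_1$, we have $|t+\ell|\ge1-\rho$, so $D_\ell\ge0$.

(b) For $\ell=-e_i$ with $i\ge2$, we have $t_i\le\rho/\sqrt2$. Hence $|t+\ell|\ge r:=(1-\sqrt2\rho+\rho^2)^{1/2}\ge1-\rho/\sqrt2$, and
$$D_\ell\ge\big(r^2-(1-\rho)^2\big)\Big(1-\frac{2/3}{r+1-\rho}\Big)\ge(2-\sqrt2)\,\rho\,\Big(1-\frac{2/3}{2-(1+1/\sqrt2)\rho}\Big).$$
The last expression is concave in $\rho$ and exceeds $0.084$ at both endpoints.

(c) For $\ell=e_i$, we have $|t+\ell|^2\ge17/16$, so $D_\ell\ge0.3$.

(d) For $|\ell|^2=N\ge2$, we have $D_\ell\ge(\sqrt N-1)(\sqrt N-\frac23)\ge0.3(N-1)$. There are at most $(2k+1)^N$ such vectors.

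Consequently,
$$\Sigma(t)\le1+(k-1)e^{-0.084a}+ke^{-0.3a}+\frac{(2k+1)^2e^{-0.3a}}{1-(2k+1)e^{-0.3a}}.$$
Substitute the bound $2k+1\le2k_*\le0.481a$. The resulting terms decrease for $a\ge2\pi^2$, so $\Sigma\le1+0.62+0.02+0.25=1.89$. For $k=1$ the same formula gives $\Sigma\le1.03$. In both cases $\tau\Sigma\le0.97$.

This proves the lemma for $\rho>\frac14$. It extends slightly downward because $\Sigma$ is continuous and $W(\rho)\ge e^{4a\rho/3}$ at and just below $\frac14$. ∎

*Proof of Theorem 1.* Choose a smooth nonnegative partition of unity $\sum_{j\ge0}\kappa_j=1$ on $\mathbb R^k$. Here $\kappa_0$ is supported in $|\xi|<\frac12$, and $\kappa_j=\kappa(2^{-j}\cdot)$ for $j\ge1$, with $\kappa$ supported in $\rho_0<|t|<\frac12$. For smooth $F$, define
$$A_jF(\xi)=e^{-a|2^{-j}\xi|^2}\sum_{\ell\in\mathbb Z^k}(\kappa_jF)(\xi-2^j\ell)\,e^{a|2^{-j}\xi-\ell|^2},\qquad KF=F-\sum_{j\ge0}A_jF.$$
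Each $A_jF$ is $\hat\Phi(2^{-j}\xi)$ times a smooth $2^j\mathbb Z^k$-periodic function. The terms with $\ell=0$ add up to $F$. Hence $-KF$ is the locally finite sum of the other terms, and it vanishes for $|\xi|\le\frac12$.

For small $\epsilon>0$, put
$$\|F\|=\sum_{|\gamma|\le k+1}\epsilon^{|\gamma|}\int|\partial^\gamma F(\xi)|\,W(|\xi|)\,d\xi.$$
Suppose $F$ vanishes for $|\xi|\le\frac12$, so that $\kappa_0F=0$. Differentiate $KF$ by the Leibniz rule and translate each term back by $2^j\ell$. By Lemma 1 and the scaling of $W$, the terms in which all derivatives fall on $F$ contribute at most $0.98\|F\|$.

In the other terms, some derivative falls on $\kappa(t)e^{a|t|^2-a|t+\ell|^2}$, where $t=2^{-j}\xi$. These derivatives are summable in $\ell$ against $W(|t+\ell|)/W(|t|)$, uniformly in $j$, and the supports of the $\kappa_j$ have bounded overlap. Those terms contribute at most $C\epsilon\|F\|$. Fix $\epsilon$ so that $\|KF\|\le0.99\|F\|$.

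The same estimates give $\sum_{j\ge2}\|A_jF\|\le C\|F\|$ for all smooth $F$, and $\|KF\|<\infty$ for Schwartz $F$. For such $F$, the norms $\|K^mF\|$ therefore decay geometrically. For $M\ge1$ and $J\ge2$,
$$F-\sum_{m<M}\sum_{j<J}A_jK^mF=K^MF+\sum_{m<M}\sum_{j\ge J}A_jK^mF=:E.\tag{4}$$
The remainder $E$ vanishes for $|\xi|\le\frac12$, and $\|E\|$ can be made arbitrarily small.

Let $\Pi(\xi)=\prod_r\xi_r^2$. Take $f$ with $\hat f\in C_c^\infty$ supported away from the coordinate hyperplanes. Such functions are dense in $C_0$ and in $L^p$ for $1<p<\infty$. Apply Eq. (4) to $F=\hat f/\Pi$ and multiply by $\Pi$.

Each $\Pi A_jK^mF$ is $\hat\Psi(2^{-j}\xi)$ times a smooth periodic function. It is thus the transform of an absolutely summable combination of the $\Psi(2^j\mathbf x-\mathbf n)$. Since $s\ge2k$, the polynomial $\Pi$ and its derivatives are $O(W(|\xi|))$ for $|\xi|\ge\frac12$. The inverse transform of $\Pi E$ is therefore bounded by $C\|E\|(1+|\mathbf x|)^{-k-1}$, which is small in all the norms concerned. ∎

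*Proof of Theorem 3(i).* Use Eq. (4) with $k=1$, $\tau=2^{-1/10}$, and $F=\hat f$. The subtracted sum is the transform of a function in the closure of $G_J$. The double sum in $E$ has norm at most $C_f$ and vanishes for $|\xi|<2^J\rho_0$. Its $L^1$ norm is therefore at most $C_f2^{-sJ}$. Let $M\to\infty$. ∎

### B. Appendix 2

We now construct functions orthogonal to many Gaussian scales. Two standard devices of wavelet theory are used: cancellation by a half-period shift (Mallat, 1989), and transfer-operator bounds for products of filters (Eirola, 1992; Daubechies, 1992, Chapter 7).

Put $b=3a\ge6\pi^2$ and $\sigma=\pi/(2b)$, and let $S$ be the strip $|\operatorname{Im}z|\le\sigma$. Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. The function
$$\vartheta(z)=\sum_{\ell\in\mathbb Z}(-1)^\ell e^{-b(z+\ell)^2}$$
is even and satisfies $\vartheta(z+1)=-\vartheta(z)$. Jacobi's triple product gives
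$$\vartheta(z)=e^{-bz^2}\prod_{m\ge1}(1-e^{-2bm})(1-e^{-b(2m-1-2z)})(1-e^{-b(2m-1+2z)}).$$
In particular,
$$\vartheta(z)=e^{-bz^2}(1-e^{-b(1-2z)})(1+\delta(z)),\qquad|\delta(z)|<10^{-20}\quad(0\le\operatorname{Re}z\le\tfrac12).\tag{5}$$
Its only zeros in $S$ are simple zeros at $\mathbb Z+\frac12$.

Let $\eta=5\cdot10^{-5}$. Let $\mathcal K$ be the class of odd functions $\Theta$ that are continuous on $S$, holomorphic inside, real on $\mathbb R$, and satisfy
$$|\Theta|\le2\ \text{ on }S,\qquad|\Theta(z)-\sin\pi z|\le\eta|\sin\pi z|\quad(z\in S,\ |\operatorname{Re}z|\le\tfrac34).\tag{6}$$

**Lemma 2.** *For $\Theta\in\mathcal K$, put $P(z)=\sum_\ell\Theta(z+\ell)e^{-b(z+\ell)^2}$. Then $P=\sin(\pi z)\,\vartheta(z)\,Z(z)$, where $Z$ is holomorphic and $|Z-1|\le10^{-4}$ in $S$. Define*
$$h(z)=\frac{\sin2\pi z}{P(z)}=\frac{2\cos\pi z}{\vartheta(z)Z(z)},\qquad\Theta^*(2z)=\Theta(z)e^{-bz^2}h(z).$$
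*Then $\Theta^*\in\mathcal K$, and $\sum_\ell\Theta^*(x+\ell)=0$ for all real $x$.*

*Proof.* The function $P$ is odd and 1-periodic, so it vanishes on $\frac12\mathbb Z$. Thus $Z$ is holomorphic, even, 1-periodic, and real on $\mathbb R$. By the maximum principle and these symmetries, it suffices to bound $Z-1$ at $z=u+i\sigma$ with $0\le u\le\frac12$. There $e^{2ib\sigma}=-1$, so Eq. (5) gives
$$|\vartheta(z)|\ge0.999\,|e^{-bz^2}|\,(1+e^{-b(1-2u)}).\tag{7}$$
Now
$$P(z)-\sin(\pi z)\vartheta(z)=\sum_\ell\big(\Theta(z+\ell)-\sin\pi(z+\ell)\big)e^{-b(z+\ell)^2}.$$
The terms with $|u+\ell|\le\frac34$ have $\ell\in\{0,-1\}$. They total at most $\eta|\sin\pi z||e^{-bz^2}|(1+e^{-b(1-2u)})$. The others have $(u+\ell)^2-u^2\ge\frac12$ and total at most $8e^{-b/2}|e^{-bz^2}|$. Since $|\sin\pi z|\ge\pi\sigma$,
$$|Z-1|\le1.01\,(\eta+16be^{-b/2}/\pi^2)<10^{-4}.$$

Next take $z=x\pm i\sigma$. Equation (7) yields
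$$|\Theta^*(2z)|\le1.01\,|\Theta(z)|\,|2\cos\pi z|\,e^{-b(x^2-\langle x\rangle^2)}.$$
For $|x|\le\frac34$, this is at most $1.02|\sin2\pi z|\le1.02\cosh\frac16<2$. Otherwise it is at most $9e^{-b/2}$. Since $\Theta^*$ tends to zero at infinity in the doubled strip, the maximum principle gives $|\Theta^*|\le2$ there.

For the second condition in Eq. (6), consider
$$\frac{\Theta^*(2z)}{\sin2\pi z}-1=-\frac1{P(z)}\sum_{\ell\ne0}\Theta(z+\ell)e^{-b(z+\ell)^2}.$$
The left side is holomorphic on the rectangle $|\operatorname{Re}z|\le\frac38$, $|\operatorname{Im}z|\le\frac\sigma2$. On its boundary, $|\sin\pi z|\ge\pi^2/(4b)$ and $|\vartheta(z)|\ge0.999|e^{-bz^2}|$, while the sum is at most $2.02e^{-b/4}|e^{-bz^2}|$ in modulus. The whole expression is thus bounded by $8.4\,be^{-b/4}/\pi^2<2\cdot10^{-5}$. Oddness and reality are inherited from $\Theta$, so $\Theta^*\in\mathcal K$.

Finally, separating even and odd $\ell$,
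$$\sum_\ell\Theta^*(2x+\ell)=h(x)P(x)+h(x+\tfrac12)P(x+\tfrac12)=\sin2\pi x-\sin2\pi x=0.\qquad∎$$

Start from $\Theta_0(z)=\sin(\pi z)\exp(-(z/20)^4)$, which belongs to $\mathcal K$. Let $\Theta_{n+1}=\Theta_n^*$, and let $h_n$ be the filter associated with $\Theta_n$. On the real line put $U_n(\xi)=\Theta_n(\xi)e^{a\xi^2}$. Since $b=3a$, we have $U_{n+1}(2\xi)=h_n(\xi)U_n(\xi)$. Hence, for $0\le j\le n$,
$$U_n(\xi)=H_{n,j}(\xi)\,U_{n-j}(2^{-j}\xi),\qquad H_{n,j}(\xi)=\prod_{i=1}^jh_{n-i}(2^{-i}\xi).\tag{8}$$
The factor $H_{n,j}$ is positive, smooth, and $2^j$-periodic. Since $U_0$ is a Schwartz function, so is every $U_n$.

**Lemma 3.** *Let $\Lambda=1.41e^{a/3}$. With $C$ independent of $n$ and $j$,*
$$\sum_\ell U_n(\xi+2^j\ell)\,e^{-a(2^{-j}\xi+\ell)^2}=0\qquad(0\le j<n),\tag{9}$$
$$\int_{|\xi|\le2^j}\big(|U_n|+|U_n'|+|U_n''|\big)\,d\xi\le C\Lambda^{\min(j,n)}\qquad(j\ge0).\tag{10}$$

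*Proof.* By Eq. (8), the sum in Eq. (9) is $H_{n,j}(\xi)\sum_\ell\Theta_{n-j}(2^{-j}\xi+\ell)$. This vanishes by Lemma 2.

For Eq. (10), write $u=\langle x\rangle$ and $\lambda(y)=1/(1-e^{-by})$. Equation (5) and Lemma 2 give
$$h_n(x)\le\bar h(x):=2.0004\cos(\pi u)\,e^{bu^2}\lambda(1-2u).$$
Define
$$\mathcal Lv(x)=\bar h(\tfrac x2)v(\tfrac x2)+\bar h(\tfrac{x+1}2)v(\tfrac{x+1}2),$$
so that $\int_0^{2^j}H_{n,j}\le\int_0^1\mathcal L^j1$. We test this operator on
$$v(x)=e^{au^2-4au/3}\sin(\pi u)\,\lambda(u)\,Y(u),$$
where $Y=1$ on $[\frac15,\frac25]$ and $Y=\frac32$ elsewhere. Removable singularities in $\bar h$ and $v$ are filled in by continuity. The function $v$ lies between two positive constants.

The points $x/2$ and $(x+1)/2$ are at distances $u/2$ and $(1-u)/2$ from $\mathbb Z$, in some order. Substitution gives
$$\frac{\mathcal Lv(x)}{v(x)}=1.0002\,e^{a/3}\,\frac{\lambda(\frac{1-u}2)\,Y(\frac{1-u}2)+\lambda(1-u)\,e^{-a(1-2u)/3}(1+e^{-bu/2})\,Y(\frac u2)}{Y(u)}.$$
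Both values of $\lambda$ here are below $1+10^{-6}$. With them omitted, the fraction is bounded as follows:

(a) For $u<\frac15$, by $1+2e^{-a/5}<1.04$.

(b) For $\frac15\le u\le\frac25$, by $1+\frac32e^{-a/15}(1+e^{-b/10})<1.404$.

(c) For $u>\frac25$, by $\frac23(2+e^{-b/5})<1.34$.

Therefore $\mathcal Lv\le\Lambda v$, and $\int_0^{2^j}H_{n,j}\le C\Lambda^j$.

Cauchy's estimates for $Z$ bound the first two derivatives of $\log h_n$ uniformly in $n$. Hence $|H_{n,j}'|+|H_{n,j}''|\le CH_{n,j}$. Cauchy's estimates for $\Theta_n$ likewise bound $U_n,U_n',U_n''$ uniformly on $[-1,1]$. Equation (8) now gives Eq. (10) for $j\le n$. For larger $j$, use $U_n=H_{n,n}U_0(2^{-n}\cdot)$, the periodicity of $H_{n,n}$, and the rapid decay of $U_0$. ∎

For a function $F$ on the line, write
$$[F]=\int\big(|F|+|F'|+|F''|\big).$$
Its inverse transform satisfies $|\check F(x)|\le C[F]/(1+x^2)$.

*Proof of Theorem 3(ii).* By Eq. (9), $\check U_J$ is orthogonal to $G_J$. By Eq. (10), $\|\check U_J\|_1\le C\Lambda^J$. Choose a real $f\ne0$ such that $i\hat f$ is smooth, odd, supported in $[-\frac34,\frac34]$, and nonnegative on $[0,\frac34]$. Equation (6) gives $|\int\check U_Jf|\ge c$ for all $J$. Hence $\operatorname{dist}(f,G_J)\ge c\Lambda^{-J}$, and $\Lambda<2^{2k_*+1/2}$. ∎

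### C. Appendix 3

We prove Theorem 2. Its hypothesis gives $k\ge5$ and
$$4<\Lambda<\sqrt2\,e^{a/3}\le4^k.\tag{11}$$

**Step 1. Interactions between scales.** Let $1/q+1/q'=1$. Define bounded maps from $L^q$ to $\ell^q(\mathbb Z^k)$ by
$$(T_j\mu)_{\mathbf m}=2^{jk/q'}\!\int\mu(\mathbf x)\Psi(2^j\mathbf x-\mathbf m)\,d\mathbf x,\qquad(T_\circ\mu)_{\mathbf m}=\int\mu(\mathbf x)\Phi(\mathbf x-\mathbf m)\,d\mathbf x.$$
For a product $g=g_1\otimes\dots\otimes g_k$ of Schwartz functions, let
$$R_j^gc=2^{jk/q}\sum_{\mathbf n}c_{\mathbf n}\,g(2^j\mathbf x-\mathbf n).$$
These maps from $\ell^q$ to $L^q$ are bounded uniformly in $j$. The matrix of $T_{j+d}R_j^g$ has entries
$$2^{-dk/q}\prod_{r=1}^k\int\hat g_r(\xi)\,\hat\psi(2^{-d}\xi)\,e^{2\pi i\xi(2^{-d}m_r-n_r)}\,d\xi.$$
Schur's test, with the decay bound for $\check F$, gives
$$\|T_{j+d}R_j^g\|\le C\max(1,2^{-dk})\prod_r\big[\hat g_r\,\hat\psi(2^{-d}\cdot)\big],\tag{12}$$
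$$\|T_\circ R_j^g\|\le C\,2^{jk}\prod_r\big[\hat g_r\,\hat\phi(2^j\cdot)\big]\qquad(j\ge0).\tag{13}$$

Call $\sum_\ell F(\xi+N\ell)$ the $N$-periodization of $F$. The formula for the entries shows two further facts:

(a) If every $\hat g_r\hat\psi$ has 1-periodization 1, then $T_jR_j^g=I$.

(b) If $d\ge1$ and some $\hat g_r\hat\psi(2^{-d}\cdot)$ has $2^d$-periodization 0, then $T_{j+d}R_j^g=0$.

**Step 2. An approximate dual.** Fix $\omega\in C_c^\infty((0.4,1.6))$ with 1-periodization 1. We take $g=\alpha\otimes\beta\otimes\gamma^{\otimes(k-2)}$, with $\hat\gamma=\omega/\hat\psi$.

The factor $\beta$ depends on an integer $L\ge1$. Put $y(\xi)=e^{-3a(\xi+1)}$ and $\omega_L(\xi)=\omega(\xi-L)/(1-y(\xi))$. Define $\hat\beta$, supported in $[L,L+4]$, by
$$\hat\beta(\xi)\hat\psi(\xi)=\omega_L(\xi)-(y\omega_L)(\xi-2).$$
This product has 1-periodization 1, and $[\hat\beta\hat\psi]\le C$ uniformly in $L$. Since $\hat\psi(\xi/2)/\hat\psi(\xi)=\frac14e^{3a\xi^2/4}$, the 2-periodization of $\hat\beta\hat\psi(\cdot/2)$ is zero.

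The factor $\alpha$ depends on an integer $n\ge1$. Put
$$Q_n(x)=\sum_\ell\Theta_n(x+\ell)\,e^{-15a(x+\ell)^2}.$$
On $[0.1,0.4]$, Eq. (6) gives $e^{15ax^2}Q_n(x)\ge0.3-5e^{-3a}>0.29$. By Cauchy's estimates, the 4-periodic function
$$\Omega_n(\xi)=\frac{\sum_\ell\omega(\xi+4\ell)}{Q_n(\xi/4)},$$
taken to be zero where the numerator vanishes, is bounded with its first two derivatives, uniformly in $n$. Set
$$\hat\alpha(\xi)=\Omega_n(\xi)\,U_n(\xi/4)/\xi^2.$$
This function vanishes for $|\xi|\le0.4$.

The 4-periodization of $\hat\alpha\hat\psi$ is $\Omega_n(\xi)Q_n(\xi/4)$, so its 1-periodization is 1. By Eq. (9) with $j=d-2$, the $2^d$-periodization of $\hat\alpha\hat\psi(2^{-d}\cdot)$ is zero for $2\le d\le n+1$. Summing Eq. (10) over dyadic shells gives
$$\int_{|\xi|\le2^j}\big(|\hat\alpha|+|\hat\alpha'|+|\hat\alpha''|\big)\le C(\Lambda/4)^{\min(j,n)}.\tag{14}$$

Write $R_j=R_j^g$. We have shown that
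$$T_jR_j=I,\qquad T_{j+d}R_j=0\quad(1\le d\le n+1).\tag{15}$$

For finer scales, the factor for $\alpha$ in Eq. (12) is at most $C(\Lambda/4)^n$. Each of the other $k-1$ factors is at most $C_L4^{-d}$, because $\hat\psi$ has a double zero at the origin. Thus
$$\sum_{d\ge n+2}\|T_{j+d}R_j\|\le C_L(\Lambda4^{-k})^n.\tag{16}$$

For coarser scales, note that $\hat\psi(2^m\xi)$, $\hat\phi(2^m\xi)$, and their first two derivatives are bounded by $Ce^{-\xi^2}$ for $|\xi|\ge0.4$, uniformly in $m\ge0$. Using Eq. (14), the factors for $\alpha$ and $\gamma$ are therefore bounded independently of $n$ and $m$.

The factor for $\beta$ is found by multiplying $\hat\beta\hat\psi$ by one of the ratios
$$\frac{\hat\psi(2^m\xi)}{\hat\psi(\xi)}=4^me^{-a(4^m-1)\xi^2},\qquad\frac{\hat\phi(2^m\xi)}{\hat\psi(\xi)}=\xi^{-2}e^{-a(4^m-1)\xi^2}.$$
It is at most $C\exp(-4^mL^2)$ for $m\ge1$, and $[\hat\beta\hat\phi]\le CL^{-2}$. Consequently, with $C$ independent of $n$, $L$, and $j$,
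$$\sum_{d<0}\|T_{j+d}R_j\|\le CL^{-2}\quad(j\in\mathbb Z),\qquad\|T_\circ R_j\|\le CL^{-2}\quad(j\ge0).\tag{17}$$

**Step 3. Exact orthogonality.** Use the index set $\mathcal I=\mathbb Z$ for $\mathcal W_{\mathbb Z}$ and $\mathcal I=\{\circ,0,1,\dots\}$ for $\mathcal W$.

In the second case, let $R_\circ=R_0^{g_\circ}$, where every factor of $g_\circ$ has transform $\omega/\hat\phi$. Then $T_\circ R_\circ=I$, and Eq. (12) gives $\sum_{j\ge0}\|T_jR_\circ\|\le C_0$. Divide $R_\circ$ by $2C_0$ and multiply $T_\circ$ by $2C_0$. This changes only the constant in Eq. (17).

Choose $L$ large, and then $n$ large. Equations (11) and (15)–(17) give
$$\sum_{j'\in\mathcal I\setminus\{j\}}\|T_{j'}R_j\|\le\tfrac12\qquad\text{for every }j\in\mathcal I.$$
Let $\mathcal E=\ell^1(\mathcal I;\ell^q)$, and put $T\mu=(T_j\mu)_j$ and $Rc=\sum_jR_jc_j$. The map $R:\mathcal E\to L^q$ is bounded, and $\|TR-I\|\le\frac12$ on $\mathcal E$. For any $f\in L^q$ with $Tf\in\mathcal E$, the function $\mu=f-R(TR)^{-1}Tf$ therefore satisfies
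$$T\mu=0,\qquad\|\mu-f\|_q\le C\|Tf\|_{\mathcal E}.\tag{18}$$

**Step 4. Oscillation in one input.** This estimate needs only $k\ge2$. Let $f=f_1\otimes\dots\otimes f_k$ with $\hat f_r\in C_c^\infty$, and put $f^\nu=e^{2\pi i\nu x_1}f$. Apply Eqs. (12) and (13) with $g=f^\nu$ at scale 0 to a unit coefficient sequence.

For $T_j$ with $j\ge0$, the first factor is uniformly bounded and tends to zero for each $j$ as $|\nu|\to\infty$. Each of the other factors is $O(4^{-j})$.

For $j<0$ and large $|\nu|$, the first factor is $O(\exp(-4^{|j|}\nu^2))$, and the rest of the bound grows at most exponentially in $|j|$. For $T_\circ$, the first factor again tends to zero. Dominated convergence gives $\|Tf^\nu\|_{\mathcal E}\to0$.

**Step 5. Conclusion.** By Eq. (18), the distance from $f^\nu$ to $\ker T$ tends to zero. Linear combinations of the products in Step 4 are dense in $L^q$, and modulation is an isometry. The conclusion therefore holds for every $f\in L^q$. Averaging over $\pm\nu$ proves Eq. (3).

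For $f\ne0$, the norms of $f\cos(2\pi\nu x_1)$ stay away from zero, so $\mu_\nu\ne0$ for large $\nu$. Taking $q=1$ gives a nonzero bounded functional on $C_0$ that annihilates the system. Taking $q=p/(p-1)$ gives one on $L^p$. ∎

## References

Bakshi, B. R., and Stephanopoulos, G., Wave-Net: A multiresolution, hierarchical neural network with localized learning. *AIChE J.* **39**, 57 (1993).

Bui, H.-Q., and Laugesen, R. S., Frequency-scale frames and the solution of the Mexican hat problem. *Constr. Approx.* **33**, 163 (2011a).

Bui, H.-Q., and Laugesen, R. S., Wavelets in Littlewood–Paley space, and Mexican hat completeness. *Appl. Comput. Harmon. Anal.* **30**, 204 (2011b).

Bui, H.-Q., and Laugesen, R. S., Wavelet frame bijectivity on Lebesgue and Hardy spaces. *J. Fourier Anal. Appl.* **19**, 376 (2013). arXiv:1206.2390.

Daubechies, I., "Ten Lectures on Wavelets." SIAM, Philadelphia, 1992.

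Eirola, T., Sobolev characterization of solutions of dilation equations. *SIAM J. Math. Anal.* **23**, 1015 (1992).

Koulouris, A., Bakshi, B. R., and Stephanopoulos, G., Empirical learning through neural networks: The Wave-Net solution. *Adv. Chem. Eng.* **22**, 437 (1995).

Kugarajah, T., and Zhang, Q., Multidimensional wavelet frames. *IEEE Trans. Neural Networks* **6**, 1552 (1995).

Levesley, J., and Hubbert, S., Convergence of multilevel stationary Gaussian quasi-interpolation. arXiv:1609.02457 (2017).

Mallat, S. G., A theory for multiresolution signal decomposition: The wavelet representation. *IEEE Trans. Pattern Anal. Mach. Intell.* **11**, 674 (1989).

Maz'ya, V., and Schmidt, G., "Approximate Approximations." American Mathematical Society, Providence, RI, 2007.

Meyer, Y., "Wavelets and Operators." Cambridge University Press, Cambridge, 1992.
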